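# The complexity of convex minimax problems over metric spaces of scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a convex minimax problem with a constraint of the same type. The scenarios run over arbitrary compact metric spaces, and the data are Lipschitz in both variables. We ask how many evaluations are needed when the law of the random scenarios may be changed at every iteration. Let $N(\delta)$ be the covering number of the scenario spaces. For randomized methods, in the worst case over the dimension of the decision variable, the answer is

$$\varepsilon^{-2}+\max_{\varepsilon\le\delta\le\varepsilon^{1/3}}\frac{\delta}{\varepsilon}\,N(\delta),$$

up to a power of $\ln (N(\varepsilon)/\varepsilon)$ and a constant factor in $\varepsilon$. No Slater condition is required. If $N(\delta)\asymp M\delta^{-d}$ and the second term exceeds the first by a fixed power of $1/\varepsilon$, we find the order without logarithms for $d\ne1$. It is $M\varepsilon^{-d}$ for $d>1$ and, when a Lagrange multiplier is bounded, $M\varepsilon^{-(2+d)/3}$ for $d<1$.

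**Mathematics subject classification:** 90C47, 90C25, 90C34, 90C15, 68Q25.

**Keywords and phrases:** Minimax problems, semi-infinite constraints, subgradient, adaptive sampling, covering numbers, oracle complexity, lower bounds.

Our object is the problem

$$
\begin{cases}
F(x)=\max\limits_{y\in Y_f}f(x,y)\to\min\\
\Phi(x)=\max\limits_{y\in Y_\varphi}\varphi(x,y)\le0\\
x\in X.
\end{cases}\tag{1}
$$

Here $X\subset E^m$ is convex and compact, of diameter at most 2, and $Y_f,Y_\varphi$ are nonempty compact metric spaces. The functions $f,\varphi$ are convex and 1-Lipschitz in $x\in E^m$, and 1-Lipschitz in $y$. The problem is assumed feasible, with a solution $x^*$ and optimal value $F^*$. A point $x\in X$ is an *$\varepsilon$-solution* if $F(x)\le F^*+\varepsilon$ and $\Phi(x)\le\varepsilon$.

For $\lambda\in[0,\infty)$, the problem belongs to *class $\lambda$* if

$$F(x)+\lambda\,\Phi(x)_+\ge F^*\quad\text{for all }x\in X,\tag{2}$$

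where $a_+=\max\{a,0\}$. Class 0 contains the unconstrained problems. By definition, class $\infty$ contains all problems (1).

A *call* returns the value and an $x$-subgradient of $f$ or $\varphi$ at one chosen point $(x,y)$ with $x\in X$. Fix $Y_f,Y_\varphi$. Let $Q_\lambda(\varepsilon)$ be the least $n$ such that, for every $m$ and $X$, some randomized method with at most $n$ calls finds an $\varepsilon$-solution of each problem of class $\lambda$ with probability at least $2/3$.

Godonoaga and Balan [1] solve (1) by drawing scenarios from two fixed laws. They remark that changing these laws from one iteration to the next may speed up convergence. *How much can be gained in this way, and which property of the scenario spaces decides it?* We answer by estimating $Q_\lambda(\varepsilon)$ from both sides. The upper bound is attained by a method with changing laws, and the calls spent on simulating these laws are counted.

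Let $N(\delta)$ be the sum of the sizes of minimal $\delta$-nets of $Y_f$ and $Y_\varphi$. For $0<\eta\le1$ define

$$
\begin{aligned}
&J=J(\eta)=\left\lfloor\tfrac23\log_2(1/\eta)\right\rfloor,\qquad h_j(\eta)=2^jN(2^j\eta),\quad 0\le j\le J,\\
&H(\eta)=\max_j h_j(\eta),\qquad \Gamma(\eta)=\Big(\sum_{j=0}^J\sqrt{h_j(\eta)}\Big)^2\le(J+1)^2H(\eta).
\end{aligned}\tag{3}
$$

Within a factor 2, $H(\eta)$ is the maximum of $N(\delta)\delta/\eta$ over $\eta\le\delta\le\eta^{1/3}$. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

## 1 Method description

Fix $\varepsilon\in(0,1/8]$ and a free parameter $\kappa\in(0,1]$. Put

$$\eta=\varepsilon/32,\qquad\bar\lambda=\min\{\lambda,1/\eta\},\qquad\Lambda=2\ln\big(7(1+\bar\lambda)\big).$$

In this section $J,h_j,\Gamma$ are taken at this $\eta$. Let $K$ be the least power of two with $K\ge16\kappa^{-1}\Lambda^{1/3}\eta^{-2/3}$, and set

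$$
B=\left\lceil\frac{\Lambda^2}{\eta^2K}\right\rceil,\quad T=KB,\quad\rho=\frac{\Lambda}{\eta T},\quad r=8\sqrt{\frac\Lambda K},\quad\theta=\frac{\eta T}{\ln N(\eta)}.\tag{4}
$$

Thus $\eta^2T\ge\Lambda^2$ and $\rho^2T\le1$. Let $S_f,S_\varphi$ be minimal $\eta$-nets of $Y_f,Y_\varphi$.

**Definition 1.** A *record* is a pair $(w,u)$ of a weight $w>0$ and a point $u\in X$, together with an integer *rank*. A list of records determines the functions

$$W^f(y)=\sum w f(u,y),\quad y\in S_f;\qquad W^\varphi(y)=\sum w\varphi(u,y),\quad y\in S_\varphi,$$

where the sums run over the list. For a function $W$ on a finite set, $P[W]$ denotes the law proportional to $e^{W(y)/\theta}$.

The method starts with an arbitrary centre $z\in X$, an empty list and a counter $q=0$. It performs $K$ blocks, each organized as follows.

**(A1)** Put $x^1=z$. For $n=1,2,\dots$ perform the *step* (A2)–(A3), until (A4) ends the block.

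**(A2)** With $\bar x^n=(x^1+\dots+x^n)/n$, define

$$W_n^f=W^f+nf(\bar x^n,\cdot),\qquad W_n^\varphi=W^\varphi+n\varphi(\bar x^n,\cdot).$$

Draw $\xi$ from $P[W_n^f]$ and $\psi$ from $P[W_n^\varphi]$, by the procedure (A6).

**(A3)** Increase $q$ by $\rho\,\varphi(x^n,\psi)_+/8$. Let $g_f$ be a subgradient of $f(\cdot,\xi)$ at $x^n$. Let $g_\varphi$ be a subgradient of $\varphi(\cdot,\psi)$ at $x^n$ if $\varphi(x^n,\psi)>0$, and zero otherwise. With $\Pi_X$ the projection on $X$, put

$$x^{n+1}=\Pi_X\big(x^n-\rho(e^{-q}g_f+g_\varphi)\big).$$

**(A4)** If $\|x^{n+1}-z\|>r$, the block ends by an *exit*, and $q$ is increased by $r^2/32$. Otherwise the block ends if $n=B$. When it ends, replace $z$ by the midpoint $(z+x^{n+1})/2$ and add the record $(n/2,\bar x^n)$ of rank 0 to the list.

**(A5)** While the list contains two records $(w,u)$, $(w',u')$ of the same rank $i$, replace them by the record

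$$\Big(w+w',\ \frac{wu+w'u'}{w+w'}\Big)$$

of rank $i+1$. After the last block a single record $(w,\hat x)$ remains. The output is $\hat x$.

**(A6)** A *table of level $j$* at a point $u$ is made by evaluating $f(u,\cdot)$ and $\varphi(u,\cdot)$ on minimal $2^j\eta$-nets. Each point of $S_f$ or $S_\varphi$ is then assigned the value at a nearest net point. The table costs $N(2^j\eta)$ calls, and its error is at most $2^j\eta$. For $j=0$ we use the nets $S_f,S_\varphi$ themselves, so the table is exact. Put

$$\pi_j=\sqrt{h_j/\Gamma},\qquad b_j=\frac{2^{j+3}}{\kappa\pi_j};\qquad\text{note that }\sum_{j=0}^J\pi_j=1.$$

Every new record of rank $i$ receives a table at its point. The level of this table is the least $j<J$ with $K2^{-i}\le b_j$, or $J$ if there is no such $j$. The centre of every block receives a table of level $J$.

Let $W_n$ be either of the two functions in (A2). Form $\widetilde W_n$ from it by using the tables of the records, and by using the table of $z$ in place of the values at $\bar x^n$. Draw $y$ from $P[\widetilde W_n]$, compute $W_n(y)$, and accept $y$ with probability

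$$N(\eta)^{-\kappa/2}\exp\frac{W_n(y)-\widetilde W_n(y)}{\theta}.\tag{5}$$

Repeat until a point is accepted.

Thus heavy records, which are created rarely, are examined on fine nets, while light records are examined on coarse ones. The following lemma shows that this is enough to simulate the laws exactly.

**Lemma 1.** *The procedure (A6) produces the law $P[W_n]$. The expected number of calls in the whole method is at most*

$$\frac C\kappa\left(\Gamma+\Lambda^{1/3}h_J+N(\eta)^\kappa\,\frac{\Lambda^2}{\eta^2}\ln\frac1{\kappa\eta}\right).\tag{6}$$

*Proof.* Exactly $k_i=K2^{-i}$ records of rank $i$ are created. Each has weight at most $2^iB/2=T/(2k_i)$. During a block the list holds at most one record of each rank, and at most $\log_2K$ records in all.

If a record of rank $i$ has a table of level $j\ge1$, then $k_i>b_{j-1}$. The $k_i$ are distinct powers of two, so the records in the list with tables of level $j$ have total weight at most $T/b_{j-1}$. Hence the list contributes to $|W_n-\widetilde W_n|$ at most

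$$\sum_{j=1}^J2^j\eta\,\frac T{b_{j-1}}=\frac{\kappa\eta T}4\sum_{j=1}^J\pi_{j-1}\le\frac{\kappa\eta T}4 .$$

The points $x^1,\dots,x^n$, and therefore $\bar x^n$, lie within distance $r$ of $z$. The choice of $K$ gives $r\le2(\Lambda\eta)^{1/3}$ and $\kappa\eta K/4\ge4(\Lambda\eta)^{1/3}$. Since $2^J\eta\le\eta^{1/3}$, the current block contributes at most

$$B(r+2^J\eta)\le3B(\Lambda\eta)^{1/3}\le\kappa\eta T/4.$$

Altogether $|W_n-\widetilde W_n|\le\frac12\kappa\theta\ln N(\eta)$, so the number (5) lies in $[N(\eta)^{-\kappa},1]$. The probability that one trial draws and accepts $y$ is proportional to $e^{W_n(y)/\theta}$. This proves the first assertion.

A draw takes at most $N(\eta)^\kappa$ trials on average, and a trial takes at most $1+\log_2K$ calls. There are at most $T\le\Lambda^2\eta^{-2}+K$ steps, each with two draws and two further calls. This accounts for the last term of (6).

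For $j<J$, at most $2b_j$ tables of level $j$ are made. Their total cost is at most

$$\sum_{j<J}2b_jN(2^j\eta)=\frac{16}\kappa\sum_{j<J}\sqrt{h_j\Gamma}\le\frac{16\,\Gamma}\kappa .$$

At most $3K$ tables of level $J$ are made. As $K\le64\kappa^{-1}\Lambda^{1/3}2^J$, they cost at most $192\kappa^{-1}\Lambda^{1/3}h_J$ calls. □

The method of [1] extends that of Ermol'ev and Gaivoronskii [2] to constrained problems, and [1] gives no rate. For a Lipschitz constraint indexed by a $d$-dimensional cube, Wei, Haskell and Zhao [3] use $O(\varepsilon^{-2})$ iterations, each with about $\varepsilon^{-d}\ln(1/\varepsilon)$ probes from a fixed law. They also show that one probe from an adaptive Gibbs law suffices per iteration, but they do not count the evaluations needed to simulate it.

The closest results concern $N$ unrelated scenarios and no constraint. Carmon, Jambulapati, Jin and Sidford [4] and Asi et al. [5] showed that the complexity is then $N\varepsilon^{-2/3}+\varepsilon^{-2}$, up to logarithms. Applied to a net, their method gives $N(\varepsilon/2)\varepsilon^{-2/3}+\varepsilon^{-2}$, up to logarithms. This is the best earlier bound that we know for general scenario spaces, and it uses the metric at one scale only.

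Several ingredients of (A1)–(A6) are borrowed. Sampling from exponential weights goes back to [7]. Rejection sampling near a centre is used in [5], and with approximations at several scales in [6]. The factor $e^{-q}$ and the summation in Stage 2 below adapt the argument of Sinha and Vaze [8]. The merging pattern is that of [9], the square-root allocation $\pi_j$ is that of multilevel Monte Carlo [10], and midpoint averaging is due to Krasnosel'skii [11].

Two further observations make the method work. By convexity, merging records can only lower the functions $W$, so the past may be compressed and then examined on nets of different fineness. Also, every exit followed by a midpoint uses up a fixed amount of potential, which bounds the number of exits.

**Theorem 1.** *For all compact metric spaces $Y_f,Y_\varphi$ and all $\lambda\in[0,\infty]$, $\varepsilon\in(0,1/8]$, $\kappa\in(0,1]$, the method (A1)–(A6) finds an $\varepsilon$-solution of every problem of class $\lambda$ with probability at least $5/6$. Consequently, $Q_\lambda(\varepsilon)$ is bounded by the expression (6), with a larger absolute constant.*

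*Proof.* Let $F_S,\Phi_S$ be the maxima over the nets $S_f,S_\varphi$. Then $F\le F_S+\eta$ and $\Phi\le\Phi_S+\eta$.

Number the steps of all blocks consecutively by $t$. Let $x^t,\xi^t,\psi^t$ be the point and the draws of step $t$, and let $\mathbf E_t$ be the conditional expectation given the history before these draws. Put

$$a_t=f(x^t,\xi^t)-f(x^*,\xi^t)\in[-2,2],\qquad c_t=\varphi(x^t,\psi^t)_+\in[0,2],\qquad R=\frac12\sum_ta_t.$$

The final weight $w$ is half the number of steps, so $w\le T/2$. Unless it refers to a particular step, $q$ now denotes the final value of the counter.

**Stage 1.** We bound the values at $\hat x$ in terms of $R$ and $q$. The function

$$L(W)=\theta\ln\sum_ye^{W(y)/\theta}$$

is convex and increasing, and its gradient is $P[W]$. Moreover, $L(W)\ge\max W$ and $L(0)\le\eta T$.

Within a block put $W_0^f=W^f$. Convexity of $f$ in $x$ gives $W_n^f-W_{n-1}^f\le f(x^n,\cdot)$. Convexity of $L$ then gives

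$$L(W_n^f)-L(W_{n-1}^f)\le\sum_yP[W_n^f](y)\,f(x^n,y).\tag{7}$$

The record added in (A4) changes $W^f$ into $(W_0^f+W_n^f)/2$. Hence it raises $L(W^f)$ by at most half the sum of the right sides of (7) over the block. The operation (A5) does not increase $W^f$ at any point, again by convexity of $f$.

At the end $W^f=wf(\hat x,\cdot)$. The same reasoning applies to $\varphi$. Since $f(x^*,\cdot)\le F^*$, we obtain

$$w\big(F_S(\hat x)-F^*\big)\le\eta T+\frac12\sum_t\mathbf E_ta_t,\qquad w\,\Phi_S(\hat x)\le\eta T+\frac12\sum_t\mathbf E_tc_t.$$

The martingale sums $\frac12\sum(\mathbf E_ta_t-a_t)$ and $\frac12\sum(\mathbf E_tc_t-c_t)$ have second moments at most $T$. By Chebyshev's inequality, each exceeds $\eta T$ with probability at most $1/(\eta^2T)\le\Lambda^{-2}<1/15$. Also $\frac12\sum c_t\le4q/\rho$ by (A3). So, with probability at least $5/6$,

$$w\big(F_S(\hat x)-F^*\big)\le2\eta T+R,\qquad w\,\Phi_S(\hat x)\le2\eta T+4q/\rho.\tag{8}$$

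**Stage 2.** We show that every trajectory satisfies

$$\rho R+e^q\le4.\tag{9}$$

Define a potential $U\in[0,2]$. At the beginning of a block it equals $\frac12\|z-x^*\|^2$. After the $n$-th step of the block it equals

$$\tfrac14\big(\|z-x^*\|^2+\|x^{n+1}-x^*\|^2\big).$$

We have $\|e^{-q}g_f+g_\varphi\|\le2$ and $\varphi(x^*,\cdot)\le0$. The subgradient inequality and the nonexpansiveness of $\Pi_X$ therefore show that step $t$ changes $U$ by at most

$$-\frac\rho2\big(e^{-q}a_t+c_t\big)+\rho^2,$$

where $q$ is the value used in that step. By the parallelogram identity, passing to the midpoint in (A4) lowers $U$ by exactly $\frac18\|x^{n+1}-z\|^2$. In case of an exit this is at least $r^2/8$.

List all steps and block ends in their order of occurrence. Let $U_i,q_i$ be the values after the $i$-th of these moves. Put $A_i=a_t/2$ and $\chi_i=1$ if the move is step $t$, and $A_i=\chi_i=0$ if it is a block end. In both cases

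$$\rho e^{-q_i}A_i+4(q_i-q_{i-1})\le U_{i-1}-U_i+\rho^2\chi_i.$$

Multiply by $e^{q_i}$ and add. The sequence $q_i$ is nondecreasing and starts from 0, so

$$\sum_ie^{q_i}(q_i-q_{i-1})\ge e^q-1,\qquad\sum_ie^{q_i}(U_{i-1}-U_i)\le2e^q,\qquad\rho^2\sum_ie^{q_i}\chi_i\le e^q.$$

The second inequality follows from summation by parts, and the third from $\rho^2T\le1$. Thus $\rho R+4(e^q-1)\le3e^q$, which is (9).

**Stage 3.** Assume that (8) holds. We claim that $q<\Lambda$. Suppose instead that $q\ge\Lambda=\rho\eta T$.

If $\lambda\ge1/\eta$, the bound $R\ge-T$ gives $-\rho R\le\Lambda/\eta\le\bar\lambda q$.

If $\lambda<1/\eta$, then (2) gives $F^*-F_S(\hat x)\le\eta+\lambda\big(\eta+\Phi_S(\hat x)_+\big)$. Together with (8) and $w\le T/2$, this yields

$$-R\le\tfrac52\eta T+\lambda\big(\tfrac52\eta T+4q/\rho\big),\qquad\text{so}\qquad-\rho R\le\tfrac52q+\tfrac{13}2\bar\lambda q.$$

In either case, (9) and $q\ge1$ imply $e^q\le\frac{13}2(1+\bar\lambda)q$. But $e^q\ge qe^{q/2}\ge7(1+\bar\lambda)q$. This contradiction proves the claim.

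Each exit adds $r^2/32=2\Lambda/K$ to the counter, so there are fewer than $K/2$ exits. Every other block has $B$ steps, whence $w\ge T/4$. By (9), $R\le3/\rho\le\eta T$. Substituting in (8), we get

$$F(\hat x)\le F^*+13\eta,\qquad\Phi(\hat x)\le25\eta.$$

So $\hat x$ is an $\varepsilon$-solution.

Finally, interrupt the method when its number of calls reaches six times the bound (6). By Lemma 1 and Markov's inequality, this lowers the probability of success by at most $1/6$. □

## 2 Optimality of the method

We now show that every scale between $\varepsilon$ and $\varepsilon^{1/3}$ is a real obstacle. The construction starts from the chain with hidden links in [4], and it uses random directions as in [13]. The additional difficulty is that all scenario functions must stay uniformly close to one common function, which must reveal nothing about these directions. The last stage is the classical argument of [12, 13], included for completeness.

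**Theorem 2.** *For all compact metric spaces $Y_f,Y_\varphi$, all $\lambda\in[0,\infty]$ and $\varepsilon\in(0,1/8]$,*

$$Q_\lambda(\varepsilon)\ge\max\left\{\frac{H(8\varepsilon)}{64},\ \frac1{8\varepsilon^2}\right\}.$$

*Proof.* We construct random problems of class 0 on which every deterministic method with too few calls succeeds with probability at most $1/4$. Averaging over the random choices of a method then gives the result. All calls return the subgradient of least norm.

Let $X$ be the unit ball in the space of vectors $x=(x_1,\dots,x_p)$ with $x_t\in E^D$. Let $u_1,\dots,u_p$ be independent and uniform on $\{\pm D^{-1/2}\}^D$, and put $s_t(x)=(u_t,x_t)$. By Hoeffding's inequality, if $x\in X$ is independent of $u_t$, then

$$\mathbf P\{|s_t(x)|\ge\sigma\}\le2e^{-D\sigma^2/2}.\tag{10}$$

The dimension $D$ is chosen last, as large as needed.

**Stage 1.** We build the problems. Fix $0\le j\le J(8\varepsilon)$ and put

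$$p=2^j,\qquad\delta=8\varepsilon p,\qquad a=\delta/2.$$

Since $\delta^3\le8\varepsilon$, we have $a^2p\le1$.

A maximal set of points at mutual distances greater than $\delta$ is a $\delta$-net. Hence one of the two scenario spaces contains such points $y_1,\dots,y_M$ with $M\ge N(\delta)/2$. The closed balls $V_i$ of radius $a$ around them are disjoint. Put

$$\beta_i(y)=\big(1-\operatorname{dist}(y,y_i)/a\big)_+.$$

Let $i_1,\dots,i_p$ be uniform on $\{1,\dots,M\}$, independent of each other and of the $u_t$. With $s_0\equiv a$, define

$$g_0(x)=\Big(\max_t\|x_t\|-a\Big)_+,\qquad l_t(x)=\frac{s_{t-1}(x)-s_t(x)-\varepsilon}2,$$

$$g^{(k)}(x,y)=g_0(x)+\max_{1\le t\le k}\beta_{i_t}(y)\big(l_t(x)-g_0(x)\big)_+,\qquad g^{(0)}=g_0.$$

For fixed $y$, the function $g^{(k)}$ is a maximum of convex combinations of $g_0$ and $\max\{g_0,l_t\}$. So it is convex and 1-Lipschitz in $x$. Since $l_t\le g_0+a$ and $\beta_i$ is $(1/a)$-Lipschitz, it is also 1-Lipschitz in $y$.

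Take $g^{(p)}$ as $f$ or as $\varphi$, according to the space chosen, and let the other function be zero. The function

$$G(x)=\max_yg^{(p)}(x,y)=\max\{g_0(x),l_1(x),\dots,l_p(x)\}$$

is nonnegative and vanishes at $(au_1,\dots,au_p)\in X$. Thus the problem is feasible and of class 0, and every $\varepsilon$-solution satisfies $G(x)\le\varepsilon$. On the other hand,

$$s_p(x)<\varepsilon/2\quad\Longrightarrow\quad G(x)\ge\frac1p\sum_tl_t(x)=\frac{4\varepsilon p-s_p(x)-\varepsilon p}{2p}>\varepsilon.\tag{11}$$

**Stage 2.** Consider a deterministic method with at most $Mp/32$ calls. Calls to the zero function may be disregarded. We run the method with simulated answers, keeping an index $k$ that starts at 0. At a call $(x,y)$, we first increase $k$ by one if $k<p$ and $y\in V_{i_{k+1}}$. We then answer using $g^{(k)}$.

Let phase $t$ consist of the calls made when the index equals $t-1$. Given all the directions $u_1,\dots,u_p$ and the labels $i_1,\dots,i_{t-1}$, these calls follow a fixed sequence until the phase ends. Each call meets at most one ball. Hence phase $t$ is completed within $M/16$ calls with probability at most $1/16$. If the index reaches $p$, more than half of the phases must be this short. By Markov's inequality, this has probability at most $1/8$.

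As long as the index is less than $t$, the simulated run does not depend on $u_t$. By (10) and a union bound, for large $D$ the following holds with probability at least $7/8$: every call point, and also the output, satisfies

$$|s_t(x)|<\varepsilon/2\quad\text{for all }t>k,\tag{12}$$

where $k$ is the index at the moment when that point is chosen.

Under (12), all $l_t$ with $t\ge k+2$ are negative near $x$, so they do not affect $g^{(p)}$ there. The term with $t=k+1$ is either included in the answer or multiplied by $\beta_{i_{k+1}}(y)=0$. So the simulated answers are the true answers for $g^{(p)}$, and by induction the two runs coincide.

With probability at least $3/4$, therefore, (12) holds and the index stays below $p$. By (11), the output is then not an $\varepsilon$-solution. It follows that $Q_\lambda(\varepsilon)\ge Mp/32\ge h_j(8\varepsilon)/64$.

**Stage 3.** Now put $p=\lfloor1/(4\varepsilon^2)\rfloor$, $\sigma=1/(6p^{3/2})$ and

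$$f(x,y)=\max_{t\le p}\big(s_t(x)-2t\sigma\big),\qquad\varphi=0.$$

The point $-(u_1,\dots,u_p)/\sqrt p$ shows that $F^*<-p^{-1/2}$.

Suppose that a method makes fewer than $p$ calls. Answer its $k$-th call using only the terms with $t\le k$. By (10), for large $D$ and with probability at least $7/8$, the $k$-th call point satisfies $|s_t|<\sigma$ for all $k$ and all $t\ge k$, and the output satisfies $|s_p|<\sigma$.

In this event the omitted terms are strictly smaller than the $k$-th term, so the answers are true. At the output, $F\ge-3p\sigma=-\frac12p^{-1/2}$, and the error exceeds $\frac12p^{-1/2}\ge\varepsilon$. Hence $Q_\lambda(\varepsilon)\ge p\ge1/(8\varepsilon^2)$. □

Together the two theorems answer our question. In what follows $\varepsilon\le1/8$ and $\eta=\varepsilon/32$.

**Corollary 1.** *For all compact metric spaces $Y_f,Y_\varphi$ and all $\lambda\in[0,\infty]$,*

$$c\big(\varepsilon^{-2}+H(8\varepsilon)\big)\le Q_\lambda(\varepsilon)\le C\big(\varepsilon^{-2}+H(\eta)\big)\ln^4\frac{N(\eta)}\eta .$$

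*If $H(\eta)\ge c_0\varepsilon^{-2-\sigma}$ with $c_0,\sigma>0$, then, with constants depending only on $c_0$ and $\sigma$,*

$$Q_\lambda(\varepsilon)\le C\big(\Gamma(\eta)+\Lambda^{1/3}h_J(\eta)\big)\le C'H(\eta)\ln^2(1/\varepsilon).\tag{13}$$

*Proof.* The lower bound is Theorem 2. For the first upper bound take $1/\kappa=\ln(N(\eta)/\eta)$ in Theorem 1. Then $N(\eta)^\kappa\le e$, and each of $J+1$, $\Lambda$, $\ln(1/(\kappa\eta))$ is at most $C/\kappa$.

For (13) take $\kappa=\sigma/(4+2\sigma)$. Then $N(\eta)^\kappa\le H(\eta)^\kappa$ and $H(\eta)^{1-\kappa}\ge c\,\varepsilon^{-2-\sigma/2}$. So the last term of (6) is at most $CH(\eta)\le C\Gamma(\eta)$. □

The next statement applies, for example, to a union of $M$ separated cubes or self-similar Cantor sets of dimension $d$.

**Corollary 2.** *Let $d\ge0$, $M\ge1$ and $A^{-1}M\delta^{-d}\le N(\delta)\le AM\delta^{-d}$ for $0<\delta\le1$. Suppose that*

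$$M\varepsilon^{-\max\{d,(2+d)/3\}}\ge\varepsilon^{-2-\sigma}$$

*for some $\sigma>0$. Then the following hold.*

1. *If $d>1$, then $Q_\lambda(\varepsilon)\asymp M\varepsilon^{-d}$ for all $\lambda\in[0,\infty]$.*
2. *If $d<1$ and $\lambda<\infty$, then $Q_\lambda(\varepsilon)\asymp M\varepsilon^{-(2+d)/3}$. For $\lambda=\infty$ the upper bound has an extra factor $\ln^{1/3}(1/\varepsilon)$.*
3. *If $d=1$, then $cM/\varepsilon\le Q_\lambda(\varepsilon)\le C(M/\varepsilon)\ln^2(1/\varepsilon)$ for all $\lambda\in[0,\infty]$.*

*The constants depend only on $A,d,\sigma$ and, in case 2, on the finite value of $\lambda$.*

*Proof.* Here $h_j(\eta)\asymp M\eta^{-d}2^{j(1-d)}$ and $2^J\asymp\eta^{-2/3}$, and the same holds with $8\varepsilon$ in place of $\eta$. For $d\ne1$ the sum in (3) is geometric, so $\Gamma\asymp H$. The largest term has $j=0$ when $d>1$, and $j=J$ when $d<1$, up to constants. For $d>1$ the ratio $h_J/h_0$ is of the order of a positive power of $\varepsilon$, which absorbs $\Lambda^{1/3}\le C\ln^{1/3}(1/\varepsilon)$. It remains to apply (13) and Theorem 2. □

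In case 1 the whole constrained problem costs, up to a constant, as much as one scan of an $\varepsilon$-net at a single point $x$. In case 2 no method can achieve this.

The intermediate scales in $H$ matter already for finite sets. The following result covers $M$ functions that differ from one another by at most $\Delta$.

**Corollary 3.** *Let $Y_f$ consist of $M$ points at mutual distance $\Delta>8\varepsilon$, and let $Y_\varphi$ be a single point. If $M\min\{\Delta/\varepsilon,\varepsilon^{-2/3}\}\ge\varepsilon^{-2-\sigma}$ for some $\sigma>0$, then*

$$Q_0(\varepsilon)\asymp M\min\{\Delta/\varepsilon,\ \varepsilon^{-2/3}\},$$

*with constants depending only on $\sigma$.*

*Proof.* We have $N(\delta)=M+1$ for $\delta<\Delta$ and $N(\delta)=2$ otherwise. Summing two geometric series shows that $H(8\varepsilon)$, $H(\eta)$ and $\Gamma(\eta)$ all have the stated order. Apply (13) and Theorem 2. □

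**Remark 1.** Only calls are counted in these bounds. The method also stores tables on the nets, and its arithmetic cost is not claimed to be optimal. The lower bound uses a large dimension $m$. The exact power of the logarithm remains undetermined when $H(\varepsilon)\le\varepsilon^{-2+o(1)}$ or is only subpolynomially larger than $\varepsilon^{-2}$, when many scales contribute equally to $H$ (as for $d=1$), and in case 2 of Corollary 2 with $\lambda=\infty$.
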